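# No Regret in Cloud Resource Reservation via a Shadow Queue

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liakopoulos, Paschos and Spyropoulos showed that their reservation policy THOR is asymptotically feasible and has no regret against the best static reservation that meets the violation budget on every window of $K=O(T^{1-\delta})$ slots. We give a short, self-contained proof. The benchmark is given its own copy of THOR's virtual queue, and we track the squared distance between the two systems. THOR's queue then cancels from the one-slot estimate, so no multi-slot drift analysis is needed. The window condition enters only through the fact that the benchmark's queue empties at least once every $K$ slots. We recover the original violation bound, and the original regret bound with two of its four terms removed.**

## I. Introduction

A cloud operator must reserve resources before the demand is known, at low cost and with few shortages. Liakopoulos, Paschos and Spyropoulos [1] model this as online convex optimization with an adversarial time-average constraint, and propose the Time Horizon Online Reservation (THOR) policy. Their main result consists of a violation bound, a regret bound and the resulting sublinear rates [1, Theorems 1 and 2, Corollary 1]. This paper derives all three, for the same policy, from one comparison inequality.

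### A. Prior Work

THOR combines the gradient step of Zinkevich [2] with the virtual queue update of Neely and Yu [3], who treated benchmarks that are feasible in every slot. The $K$-slot benchmark has also been studied for general convex costs [4], submodular rewards [5] and randomized reservations [6]. Sinha and Vaze [7] derive regret and violation bounds from a single inequality for a different policy. They relax per-slot feasibility only in the problem without costs.

For $K>1$, the usual drift inequality leaves a sum $\sum_t Q(t)g_t(y)$. Here $Q$ is the policy's queue and $g_t(y)$ is the benchmark's constraint value, which can have either sign. The proofs in [1], [5], [6] sum the drift over a window and compare each queue length with the one at the start of that window. In [1] and [5] this involves splitting $g_t(y)$ by sign, summing again over overlapping windows, and correcting for both ends of the horizon. Multi-slot drift is also the method used for drift-plus-penalty by Liang and Modiano [8].

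The closest precedent for our approach is in [8], where an adversary is measured by the peak queue length of the offline optimum. That model is analysed there by converting it back to windows. We also borrow two classical ideas: pathwise comparison of queue recursions [9], and measuring a queue by its distance from a fixed Lagrange multiplier [10]. We replace the fixed multiplier by the benchmark's moving queue, a step we have not seen in earlier work on window benchmarks.

### B. Our Contribution

- We prove a one-slot comparison between THOR and any static reservation (Lemma 1). It uses two elementary properties of the map $z\mapsto\max\{z,0\}$, and the sum $\sum_t Q(t)g_t(y)$ never arises.
- Two choices of the static reservation give the two theorems of [1], for all $V,\alpha,K,T$ and with constants at least as good. No outside result is used.
- We deduce regret $O(T^{1-\delta/2})$ and constraint residual $O(T^{1-\delta/4})$ for every $\delta\in(0,1]$. The step size printed in [1] gives these rates for $\delta\le 4/5$. For larger $\delta$ the printed regret rate is false with that step size, and we obtain it with $\alpha=T$.

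## II. System Model

**Reservations.** There are $I$ resources with unit prices $c_i>0$. In slot $t=1,\dots,T$ the policy reserves $\boldsymbol x^t\in\mathbb R_+^I$ and pays $C(\boldsymbol x^t)=\sum_i c_ix_i^t$. The initial vector $\boldsymbol x^0$ is given.

**Requests.** Once $\boldsymbol x^t$ is fixed, the adversary reveals for each resource a function $F_{i,t}$. The value $F_{i,t}(x)$ bounds from above the probability that the request in slot $t$ exceeds $x$. For $t=0,\dots,T$, these functions are convex and differentiable on $\mathbb R_+$, with
$$0\le F_{i,t}\le F,\qquad -G\le F_{i,t}'\le 0,\qquad F_{i,t}(r_i)\le\epsilon_i .$$
Here $\epsilon_i\ge0$ is the violation budget per slot, and $r_i\ge0$ is a reservation that always meets it. The convexified Gaussian tails of [1] have these properties, with $r_i$ the upper $\epsilon_i$-quantile. The functions may otherwise vary arbitrarily, and our bounds hold on every sample path.

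As in [1], $D$ is an upper bound on the reservations $x_i^t$ and $r_i$. Section V shows that the rates do not need this assumption on the iterates. We set
$$M=\max\{GD,F\},\qquad B=\tfrac12 IM^2 .$$

**Violation guarantees.** The constraint residual of resource $i$ is
$$\mathrm{Ctr}_i(T)=\sum_{t=0}^{T-1}F_{i,t}(x_i^t)-\epsilon_iT .$$
Summing over slots $1,\dots,T$ instead changes it by at most $F$. An $o(T)$ upper bound therefore gives asymptotic feasibility.

**Regret.** For an integer $1\le K\le T$, the benchmark $\boldsymbol x^*(K)$ is the cheapest $\boldsymbol y\in\mathbb R_+^I$ such that
$$\sum_{k=0}^{K-1}F_{i,t+k}(y_i)\le\epsilon_iK\qquad\text{for all } i \text{ and } t=1,\dots,T-K. \tag{1}$$
This is the window condition used in the analysis of [1] (see Section V). It separates over resources and $r_i$ satisfies it, so $x_i^*(K)\le r_i\le D$. The regret is
$$R_K(T)=\sum_{t=1}^T C(\boldsymbol x^t)-T\,C(\boldsymbol x^*(K)).$$

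## III. The Policy and Its Shadow Queue

THOR treats the resources separately, so we fix one and drop the index $i$. We write $[z]^+=\max\{z,0\}$.

### A. Online Reservation Policy

In slot $t$, the policy forms the tangent to the last observed function:
$$s_t=F_{t-1}'(x^{t-1}),\qquad b_t(x)=F_{t-1}(x^{t-1})+s_t\,(x-x^{t-1}).$$
By convexity,
$$b_t(x)\le F_{t-1}(x)\le F\qquad\text{for all } x\ge0. \tag{2}$$

**THOR [1].** Given $V,\alpha>0$, start from $Q(1)=0$ and, for $t=1,\dots,T$, set
$$x^t=\Big[x^{t-1}-\frac{Vc+Q(t)s_t}{2\alpha}\Big]^+, \tag{3}$$
$$Q(t+1)=[Q(t)+b_t(x^t)-\epsilon]^+. \tag{4}$$

### B. Shadow Queue

For the analysis only, we run recursion (4) a second time with a static reservation in place of $x^t$.

**Definition 1** (Shadow Queue). *The shadow queue of $y\in[0,D]$ is given by $P(1)=P(2)=0$ and*
$$P(t+1)=[P(t)+b_t(y)-\epsilon]^+,\qquad t=2,\dots,T. \tag{5}$$

The first update is skipped because (1) places no condition on $F_0$. By (2), both $Q$ and $P$ grow by at most $F\le M$ per slot.

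## IV. Performance Analysis

We first compare THOR with an arbitrary static reservation $y$. Taking $y=r$ then gives feasibility, and taking $y=x^*(K)$ gives no regret.

**Lemma 1** (Comparison Bound). *For every $y\in[0,D]$ and $0\le n\le T$,*
$$\frac12\big(Q(n+1)-P(n+1)\big)^2+Vc\sum_{t=1}^n(x^t-y)\;\le\;\alpha D^2+\frac{M^2n}{2}+M\sum_{t=1}^nP(t).$$

*Proof.* Put $u_t=x^t-y$ and $w_t=Q(t)-P(t)$, and note that $|s_tu_t|\le GD\le M$.

Since $y\ge0$, every real $z$ satisfies $([z]^+-z)([z]^+-y)\le0$. Applying this to (3) gives
$$\alpha(u_t^2-u_{t-1}^2)\le 2\alpha(u_t-u_{t-1})u_t\le -Vc\,u_t-Q(t)\,s_tu_t. \tag{6}$$

The arrivals in (4) and (5) differ by $b_t(x^t)-b_t(y)=s_tu_t$. As $[\cdot]^+$ is 1-Lipschitz, $|w_{t+1}|\le|w_t+s_tu_t|$ for $t\ge2$. Squaring gives
$$\tfrac12(w_{t+1}^2-w_t^2)\le \big(Q(t)-P(t)\big)s_tu_t+\tfrac12M^2. \tag{7}$$
This also holds for $t=1$, because $w_1=0$ and $0\le w_2\le M$.

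Add (6) and (7). The terms $Q(t)s_tu_t$ cancel, and $-P(t)s_tu_t\le MP(t)$. Now sum over $t=1,\dots,n$, using $w_1=0$, $u_0^2\le D^2$ and $u_n^2\ge0$. □

### A. Bound on THOR's Queues

**Lemma 2** (Queue Bound). *For $1\le t\le T+1$, the vector of queues satisfies*
$$\|\boldsymbol Q(t)\|_2\le Q^B:=\sqrt{2BT+2VT\,C(\boldsymbol r)+2\alpha ID^2}.$$

*Proof.* Take $y=r$. By (2), $b_t(r)\le\epsilon$, so $P\equiv0$. Since $x^t-r\ge-r$, Lemma 1 gives $Q(n+1)^2\le M^2T+2VTcr+2\alpha D^2$ for $0\le n\le T$. Sum over the resources. □

### B. Constraint Residual

**Theorem 1** (Violation Bound). *For every resource $i$,*
$$\mathrm{Ctr}_i(T)\le Q^B+\frac{G^2T}{2\alpha}\min\Big\{Q^B,\ \frac{M(T-1)}2\Big\}.$$

*Proof.* By (3), $x^t-x^{t-1}\le GQ(t)/(2\alpha)$. As $-G\le s_t\le0$, update (4) gives
$$Q(t+1)-Q(t)\ge b_t(x^t)-\epsilon\ge F_{t-1}(x^{t-1})-\epsilon-\frac{G^2Q(t)}{2\alpha}.$$
Sum over $t=1,\dots,T$, and use $Q(t)\le Q^B$ and $Q(t)\le M(t-1)$. □

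Since $M\le\sqrt{2B}$, this implies the bound $Q^B+G^2\sqrt{2B}\,T(T+1)/(4\alpha)$ of [1, Theorem 1].

### C. Regret Against the K Benchmark

**Theorem 2** (Regret Bound). *For every $1\le K\le T$,*
$$R_K(T)\le\frac{BKT}{V}+\frac{\alpha ID^2}{V}.$$

*Proof.* Take $y=x^*(K)$. The sequence $P(1),\dots,P(T)$ has no $K$ consecutive positive terms. Otherwise there would be a slot $2\le t\le T-K$ with $P(t)=0$ and $P(t+1),\dots,P(t+K)>0$. No truncation occurs in these $K$ updates, so (2) and (1) would give
$$0<P(t+K)=\sum_{k=0}^{K-1}\big(b_{t+k}(y)-\epsilon\big)\le\sum_{k=0}^{K-1}F_{t-1+k}(y)-\epsilon K\le0 .$$

Cut the sequence before each zero. Every piece has at most $K$ terms, bounded in turn by $0,M,2M,\dots$, so its average is at most $M(K-1)/2$. Lemma 1 now gives
$$Vc\sum_{t=1}^T(x^t-y)\le\alpha D^2+\frac{M^2T}2+\frac{M^2(K-1)T}2=\alpha D^2+\frac{M^2KT}{2}.$$
Sum over the resources and divide by $V$. □

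The bound in [1, Theorem 2] consists of these two terms and two further nonnegative terms, of orders $K^2/V$ and $K$.

### D. No Regret and Feasibility

The exponent $\delta$ below is written $\varepsilon$ in [1].

**Corollary 1** (Rates). *Let $0<\delta\le1$, $K=O(T^{1-\delta})$, $V=T^{1-\delta/2}$ and $T\le\alpha\le V^2$. Then*
$$R_K(T)=O(T^{1-\delta/2}),\qquad \mathrm{Ctr}_i(T)=O(T^{1-\delta/4})$$
*as upper bounds. The choice $\alpha=T$ is allowed for every $\delta$. The choice $\alpha=T^{3/2}/V^{1/2}$ of [1] is allowed for $\delta\le4/5$.*

*Proof.* Both $KT$ and $\alpha$ are $O(V^2)$, so Theorem 2 bounds the regret by $O(V)$. Since $1\le V\le T$, we have $Q^B=O(\sqrt{VT})$. Since $\alpha\ge T$, Theorem 1 bounds the residual by $(1+G^2/2)Q^B$. Finally, $T^{3/2}/V^{1/2}=T^{1+\delta/4}$, which lies in $[T,T^{2-\delta}]$ when $\delta\le4/5$. □

## V. Remarks on the Statement

The proof is complete. The following remarks concern three points in the formulation of [1].

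**The step size for $\delta>4/5$.** Corollary 1 of [1] uses $\alpha=T^{1+\delta/4}$ without restricting $\delta$. For $4/5<\delta\le1$ we still have $T\le\alpha\le VT$. Theorems 1 and 2 therefore give residual $O(T^{1-\delta/4})$ and regret $O(\alpha/V)=O(T^{3\delta/4})$.

This regret is sublinear but exceeds the printed rate, and it cannot be improved. Take $I=c=x^0=D=1$ and any functions with $F_t(0)\le\epsilon$. Then $Q\equiv0$, the benchmark is $0$, and $x^t=[1-tV/(2\alpha)]^+\ge1/2$ for $t\le\alpha/V$. Hence $R_K(T)\ge\frac12\lfloor T^{3\delta/4}\rfloor$.

**The window condition.** Equation (2) of [1] writes the windows with the true violation probabilities, whereas the proof of its Lemma 3 uses them in our form (1). The two agree when $F_t$ is the true probability.

When $F_t$ is only an upper bound, the theorem needs form (1). For example, let all requests be zero, and let every $F_t$ be the same convexified Gaussian tail $\Phi$, with $\Phi(r)=\epsilon$ and $r>0$. By Corollary 1 and Jensen's inequality, THOR's average reservation $\bar x$ satisfies $\Phi(\bar x)\le\epsilon+o(1)$. As $\Phi$ is strictly decreasing, $\bar x\ge r-o(1)$. The benchmark defined by the true probabilities is $0$, so the regret against it is linear.

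**The bound on the iterates.** Update (3) does not enforce $x^t\le D$. For $t\ge1$, we used this assumption only to obtain $|s_tu_t|\le M$. Suppose only that $x^0,r\le D$ and $\alpha\ge T$.

Inequality (2) at $x=0$ gives $|s_t|x^{t-1}\le F$. Since $Q(t)\le FT$, update (3) gives $x^t\le x^{t-1}+GF/2$. Thus, for $y\in[0,D]$,
$$|s_tu_t|\le\max\{|s_t|y,\ |s_t|x^t\}\le\max\{GD,\ F(1+G^2/2)\}.$$
All proofs go through with this constant as $M$. Corollary 1 therefore holds with no assumption on the iterates.

## VI. Conclusion

Both guarantees of THOR follow from telescoping $\alpha(x^t-y)^2+\frac12(Q(t+1)-P(t+1))^2$. A reservation that is safe in every slot has an empty shadow queue, which gives feasibility. A reservation that is safe on every window has a shadow queue that empties at least once every $K$ slots, which gives no regret.
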